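# Sequential Change Detection through Empirical Distribution and Lempel–Ziv Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CUSUM test can be run with neither distribution known by comparing a universal code with the empirical distribution of a training sample. Existing analyses subtract a drift penalty to absorb the estimation error, and they treat all universal codes alike. We ask what happens without the penalty, and find that the answer depends on the code. With a code of minimax redundancy, a run length of $\gamma$ requires at least of order $\gamma/\ln\gamma$ training samples. With LZ78, any number much larger than $\ln\gamma$ suffices, and the delay is asymptotically optimal. We determine the run length of the LZ78 test and derive sharp training thresholds for three false alarm criteria and for the average delay.

## I. Introduction

A change detector should react quickly to a change and rarely stop when there is none. When both distributions are known, Page's CUSUM test [1] achieves the best asymptotic trade-off between these goals [2].

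In practice the distributions are often unavailable. Jacob and Bansal [3] replaced the post-change likelihood by a universal code. Malik and Bansal [4] also replaced the pre-change distribution $\mu_0$ by an empirical estimate $\hat\mu_0$, and Gulaguli, Singh and Bansal [5] extended that test to Markov sources. All three subtract a penalty $\lambda>0$ per symbol. In [4] and [5] the penalty appears indispensable, because without it the statistic drifts upward at rate $D(\mu_0\|\hat\mu_0)$ even when nothing has changed.

In this paper we set $\lambda=0$. Good codes then fail, because they soon discover the error in $\hat\mu_0$. The Lempel–Ziv code LZ78 needs exponentially longer to discover it, so its redundancy does the work of the penalty. At threshold $\ln\gamma$, we show that the logarithm of its run length $M$ is governed by

$$\min\Big\{\ln\gamma+\kappa\sqrt{\ln\gamma\,\ln\ln\gamma},\ \ \frac{A}{D(\mu_0\|\hat\mu_0)}\Big\},$$

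with explicit constants $\kappa$ and $A$. To our knowledge, the first expression is new even for known $\mu_0$. On an alphabet of $K$ letters we obtain the following thresholds.

| Requirement | Critical training length |
|---|---|
| $\mathbb E_0M\ge\gamma$ | order $\sqrt{\ln\gamma}$, subject to a rounding condition |
| $\mathbb P_0(M>\gamma)\ge1-\alpha$ | $\chi^2_{K-1,1-\alpha}\ln\gamma/(2A)$ |
| $\mathbb P_0(M\le t)\le t/\gamma$ for all $t$ | $(\ln\gamma)^2/(4A)$ |
| Optimal delay on average over training | $\ln\gamma/D(\mu_1\Vert\mu_0)$ |

No test can improve the last threshold, and no code with redundancy of smaller order than that of LZ78 works with logarithmic training.

## II. Preliminaries

The alphabet $\mathcal X$ has $K\ge2$ letters. Logarithms are natural and code lengths are in nats. Except in Section IV-D, samples are i.i.d., with law $\mu_0=p$ before the change and $\mu_1\ne\mu_0$ after it. Every letter has positive probability under $p$. We write

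$$b=\ln\gamma,\qquad g=\sqrt{b\ln b},\qquad h=H(p),\qquad D=D(\mu_1\|\mu_0),$$

$$\ell=\max_a\ln\frac1{p(a)},\qquad \sigma=\ln\frac K{K-1},\qquad \kappa=\sqrt{2\sigma/\ell}.$$

Limits are taken as $\gamma\to\infty$ unless stated otherwise. Implied constants may depend on the sources and on fixed parameters. The symbols $\mathbb P_0,\mathbb E_0$ refer to the case of no change.

A code is a length function $L$ with $\sum_{y\in\mathcal X^k}e^{-L(y)}\le1$ for each $k$. Its redundancy is $R(k)=\mathbb E_0[L(Y_1^k)+\ln p(Y_1^k)]$.

### A. The LZ78 Code

LZ78 [6] cuts a word into phrases, each being the shortest string that is not yet a phrase. The last phrase may be incomplete. Phrase $i$ is one of $i$ earlier phrases, counting the empty one, followed by a letter. A word with $m$ phrases is therefore described by $m$ and one of $K^mm!$ integers. Using the Elias code for $m$ gives the length $L(y)=\Lambda(m)$, where $\Lambda$ is nondecreasing and

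$$0\le\Lambda(m)-\ln(K^mm!)=O(\ln(m+1)).$$

For an ergodic source, $L(Y_1^k)/k$ tends almost surely to the entropy rate [7]. Rounding each phrase separately to whole bits only lengthens the code, so it preserves every false alarm guarantee below.

Let $\mathcal W_m$ be the set of words consisting of exactly $m$ complete phrases. The sequence $Y_1,Y_2,\dots$ begins with exactly one such word, which we call $V_m$. Before step $i$ the dictionary is a tree with $i$ nodes and $(K-1)i+1$ free places. Hence

$$Z_m:=|\mathcal W_m|=\prod_{i=1}^m\big((K-1)i+1\big),\qquad (K-1)^mm!\le Z_m\le(K-1)^m(m+1)!,$$

and

$$Z_me^{-\Lambda(m)}\le(m+1)e^{-\sigma m}.\tag{1}$$

The mean $\nu_m=\mathbb E_0|V_m|$ is the mean path length of a digital search tree, which is known.

**Theorem II.1** ([8], [9]). *As $m\to\infty$,*

$$h\nu_m=m\Big(\ln m-1+\frac{h_2}{2h}+C_E-\theta+\phi(\ln m)+o(1)\Big).$$

*Here $h_2=\sum_ap(a)\ln^2p(a)$, $C_E$ is Euler's constant, and*

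$$\theta=-\sum_{j\ge2}\frac{\sum_ap(a)^j\ln p(a)}{1-\sum_ap(a)^j}.$$

*The function $\phi$ is continuous and periodic. It vanishes unless the numbers $\ln p(a)$ are commensurable.*

Define

$$r(x)=h\Big(\ln K-\frac{h_2}{2h}-C_E+\theta-\phi(x)\Big),\qquad A=\min_xr(x).$$

Stirling's formula gives

$$\Lambda(m)-h\nu_m=\frac mh\big(r(\ln m)+o(1)\big).\tag{2}$$

By Wald's identity, $h\nu_m$ is the entropy of $V_m$, so it is at most $\ln Z_m$. Thus (1) gives $A\ge h\sigma>0$. For fair bits, $A\approx0.612$ and $\kappa=\sqrt2$.

### B. Previous Work

For a change at time $j$, Lorden's delay of a stopping time $T$ is

$$\bar{\mathbb E}_1(T)=\sup_{j\ge1}\operatorname{ess\,sup}\mathbb E^{(j)}\big[(T-j+1)^+\mid Y_1^{j-1}\big].$$

**Theorem II.2** (Lorden [2]). *The infimum of $\bar{\mathbb E}_1(T)$ subject to $\mathbb E_0T\ge\gamma$ is asymptotic to $b/D$.*

The test of [4], called Test 3 there, uses the statistic $-L-\ln\hat\mu_0$ minus a penalty. Penalized code lengths of this kind go back to Ziv [10]. The false alarm bounds in [4] and [5] come from Kraft's inequality and require $\lambda$ to exceed the estimation error. They give nothing at $\lambda=0$.

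Louchard and Szpankowski [11] showed that LZ78 has redundancy of order $k/\ln k$. Sreedharan and Sharma [12] add a term to their sequential test to compensate for it. Recent detectors of a different construction [13], [14] control false alarms at every sample size and attain first-order optimal delay. We do not improve on that first-order delay. Our subject is the exact behaviour of the compression test.

Guarantees that hold with a given probability over training are studied in [15]. The requirement $\mathbb P_0(M\le t)\le t/\gamma$ is advocated in [16], following Yakir.

## III. Modified CUSUM Test

### A. Estimation of the Pre-Change Distribution

Let $\hat\mu_0$ be the empirical distribution of $n$ training samples $X_1^n$ from $p$, where $n=n(\gamma)\to\infty$. There are at most $(n+1)^K$ possible values, called types, and each type $q$ satisfies [7]

$$(n+1)^{-K}e^{-nD(q\|p)}\le\mathbb P_0(\hat\mu_0=q)\le e^{-nD(q\|p)}.\tag{3}$$

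As $q\to p$,

$$D(p\|q)\sim D(q\|p)\sim\|q-p\|_*^2:=\frac12\sum_a\frac{(q(a)-p(a))^2}{p(a)}.\tag{4}$$

In particular, $2nD(p\|\hat\mu_0)$ converges in law to $\chi^2_{K-1}$.

### B. Test 4

Let $Y_1,Y_2,\dots$ be the samples after training. For a distribution $q$, put $\Delta=D(p\|q)$ and

$$M_q=\inf\Big\{t:\max_{1\le s\le t}\big(-L(Y_s^t)-\ln q(Y_s^t)\big)\ge b\Big\},$$

with $-\ln0=\infty$.

**Test 4:** Stop at $M=M_{\hat\mu_0}$.

This is Test 3 with $\lambda=0$. Given $\hat\mu_0=q$, it behaves as $M_q$. We say that a word $y$ *triggers* if $-L(y)-\ln q(y)\ge b$. The code is LZ78 unless stated otherwise.

### C. Behaviour Under the Pre-Change Distribution

Let $F_m$ be the event that $V_m$ triggers.

**Lemma III.1.**

(a) *$\mathbb P_0(M_q\le t)\le t\sum_{m\le t}\mathbb P_0(F_m)$.*

(b) *For any code and any i.i.d. source, if some prefix of $Y_1^k$ triggers with probability at least $\pi$, then $\mathbb EM_q\le k/\pi$.*

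*Proof.* A window ending by time $t$ has at most $t$ phrases. Completing its last phrase leaves $L$ unchanged and cannot decrease $-\ln q$. A union bound over starting points gives (a). For (b), consider disjoint blocks of length $k$. ∎

Let $Q$ be the law under which each new phrase is uniform among the free places. It gives probability $1/Z_m$ to each word of $\mathcal W_m$. This is a standard LZ78 probability assignment (see [17]). For $K=2$ it generates a random binary search tree, and the $u\ln u$ exponent in the next lemma is familiar from the upper tail of Quicksort [18].

**Lemma III.2.** *Under $Q$, the probability that one of the first $m$ phrases has length at least $u$ is at most $\big(2e(1+\ln m)/u\big)^u$.*

*Proof.* There must be steps $0=i_0<i_1<\dots<i_u\le m$ such that phrase $i_j$ extends phrase $i_{j-1}$ by one letter. Each extension has conditional probability at most $K/((K-1)i_j+1)\le2/i_j$. Summing over the steps gives at most $(2\sum_{i\le m}1/i)^u/u!$. ∎

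For the next two lemmas, fix $B>0$ and suppose $\Delta\le B/b$. By Pinsker's inequality there is $\eta=O(b^{-1/2})$ such that

$$(1-\eta)\ln\frac1{q(y)}\le\ln\frac1{p(y)}\le(1+\eta)\ln\frac1{q(y)}\tag{5}$$

for every letter $y$, and hence for every word. All estimates are uniform in such $q$.

**Lemma III.3.** *$\sum_{m\le b^6}\mathbb P_0(F_m)\le\exp\big(-b-(\kappa-o(1))g\big)$.*

*Proof.* If $v\in\mathcal W_m$ triggers, then (5) gives $p(v)\le e^{-(1-\eta)(b+\Lambda(m))}$. Since $p(v)\ge e^{-\ell|v|}$, some phrase of $v$ has length at least

$$u=\big\lceil(1-\eta)b/(\ell m)\big\rceil.$$

We have $\eta b=O(\sqrt b)$, and $\eta\Lambda(m)=o(m)$ uniformly for $m\le b^6$. Counting the triggering words by (1) and Lemma III.2 gives

$$\mathbb P_0(F_m)\le e^{-b+O(\sqrt b)-(\sigma-o(1))m}\,\min\Big\{1,\Big(\frac{2e(1+\ln m)}u\Big)^u\Big\}.$$

If $m\ge2\kappa g/\sigma$, the first factor is already small enough. Otherwise $u\ge b^{1/2-o(1)}$, and

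$$-\ln\mathbb P_0(F_m)\ge b-O(\sqrt b)+(1-o(1))\Big(\sigma m+\frac{b\ln b}{2\ell m}\Big).$$

The last bracket is at least $\kappa g$ by the inequality of arithmetic and geometric means. Summing over $m$ changes the exponent by $O(\ln b)$. ∎

The matching bound comes from a dictionary that grows at the end of a long stalk.

**Lemma III.4.** *$\mathbb E_0M_q\le\exp\big(b+(\kappa+o(1))g\big)$.*

*Proof.* Fix $\epsilon>0$. Let $a$ be a least probable letter, and set

$$u=\Big\lceil\sqrt{\frac{2\sigma b}{\ell\ln b}}\Big\rceil,\qquad j^*=\Big\lceil\frac{(1+\epsilon)b}{\ell u}\Big\rceil=\Theta(g).$$

Draw phrases $w_1,w_2,\dots$ from $Q$, and form

$$y_j=(a)(a^2)\cdots(a^u)\,(a^uw_1)\cdots(a^uw_j).$$

The brackets show the LZ78 parsing, so $y_j\in\mathcal W_{u+j}$. Let $J$ be the first $j$ for which $y_j$ triggers. For large $b$ we have $J\ge1$, because $-\ln q(y_0)=O(u^2)=o(b)$. We also have $J\le j^*$, because

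$$-\ln q(y_{j^*})\ge\frac{(1+\epsilon)b}{1+\eta}\qquad\text{and}\qquad\Lambda(u+j^*)=o(b).$$

By Lemma III.2, the event $G=\{|w_J|<u\}$ has $Q$-probability at least $1/2$. On $G$, the minimality of $J$ gives $-\ln q(y_J)\le b+\Lambda(u+J)+O(u)$. By (5),

$$-\ln p(y_J)\le b+\Lambda(u+J)+O(\sqrt b).$$

In particular $|y_J|=O(b)$ on $G$.

The possible values of $y_J$ form a prefix-free set, and each has $Q$-probability $1/Z_J$. The $\mathbb P_0$-probability that the data begin with a value belonging to $G$ is therefore $\mathbb E_Q[Z_J\,p(y_J)\mathbf 1_G]$. Moreover,

$$\Lambda(u+J)-\ln Z_J\le\sigma j^*+u\ln\big(K(u+j^*)\big)+O(\ln b)=\Big(\frac{1+\epsilon}2+\frac12+o(1)\Big)\kappa g.$$

So a prefix of length $O(b)$ triggers with probability at least $\exp(-b-(1+\epsilon/2+o(1))\kappa g)$. Apply Lemma III.1(b) and let $\epsilon\downarrow0$. ∎

Long windows need a concentration estimate. Related estimates are proved analytically in [9]. We give a short proof using the coupling familiar from internal aggregation [19].

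**Lemma III.5.** *For large $m$ there is an event $G_m$ with $\mathbb P_0(G_m^c)\le e^{-m^{1/5}}$ on which $|V_m|=O(m\ln m)$ and, for every $q$,*

$$-\ln q(V_m)-\Lambda(m)=\frac mh\Big[(1+o(1))\,\Delta\ln m-r(\ln m)+o(1)\Big].\tag{6}$$

*The error terms tend to zero as $m\to\infty$, uniformly in $q$. Both sides are infinite if $\Delta=\infty$.*

*Proof.* Each phrase starts at a stopping time. We may therefore generate phrase $i$ as the shortest new prefix of the $i$th of $m$ independent infinite strings.

Deleting one string removes exactly one phrase from the final dictionary. To see this, suppose two dictionaries are $T$ and $T\cup\{w\}$. A further string either adds the same phrase to both, or adds $w$ to the first and a child of $w$ to the second. In both cases they still differ by one phrase. Hence replacing one string exchanges at most one phrase for another.

Put $d=\lceil m^{1/4}\rceil$, and let $f_a$ count the occurrences of $a$ in phrases of length at most $d$. Replacing one string changes $f_a$ by at most $d$. McDiarmid's bounded differences inequality gives

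$$\mathbb P_0\big(|f_a-\mathbb E_0f_a|>m^{7/8}\big)\le2e^{-2m^{3/4}/d^2}.$$

A phrase longer than $d$ requires two strings to share their first $d$ letters. This has probability at most $m^2(\sum_ap(a)^2)^d$. The full count of $a$ in $V_m$ is at most $m^2$, and its mean is $p(a)\nu_m$ by Wald's identity. Thus $\mathbb E_0f_a=p(a)\nu_m+o(1)$.

Outside an event of probability at most $e^{-m^{1/5}}$, every letter $a$ therefore occurs $p(a)\nu_m(1+O(m^{-1/8}))$ times. The numbers $-\ln q(a)$ are nonnegative, so

$$-\ln q(V_m)=(h+\Delta)\,\nu_m\big(1+O(m^{-1/8})\big).$$

Now use $h\nu_m\sim m\ln m$ and (2). ∎

**Theorem III.6.** *Fix $B>0$ and $0<\epsilon<A$. For all large $\gamma$ the following hold.*

(i) *If $\Delta\le B/b$ and $1\le t\le e^{(A-\epsilon)/\Delta}$, then $\mathbb P_0(M_q\le t)\le t\,e^{-b-(\kappa-\epsilon)g}$.*

(ii) *If $\Delta\le B/b$, then $\mathbb E_0M_q\le e^{b+(\kappa+\epsilon)g}$.*

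(iii) *If $0<x\le B/b$ and $\Delta\ge x$, then $\mathbb E_0M_q\le e^{(A+\epsilon)/x}$.*

*In particular, when the pre-change distribution is known,*

$$\mathbb E_0M_p=\gamma\exp\big((\kappa+o(1))\sqrt{\ln\gamma\,\ln\ln\gamma}\big).$$

*Proof.* For $b^6<m\le t$ we have $\Delta\ln m\le A-\epsilon$, so (6) is negative on $G_m$. These $m$ contribute at most $\sum_{m>b^6}e^{-m^{1/5}}\le e^{-2b}$ to the sum in Lemma III.1(a). Lemma III.3 handles the remaining $m$, which proves (i). Part (ii) is Lemma III.4.

For (iii), periodicity and continuity of $r$ let us choose $m$ with

$$0\le\ln m-\frac{A+\epsilon/2}x=O(1),\qquad r(\ln m)=A+o(1).$$

Then $m\ge e^{Ab/B}$. On $G_m$, the quantity (6) is at least $(\epsilon/2-o(1))m/h\ge b$. Lemma III.1(b) gives $\mathbb E_0M_q=O(m\ln m)\le e^{(A+\epsilon)/x}$.

The last assertion follows from (ii) and from (i) with $t=\frac12e^{b+(\kappa-\epsilon)g}$. ∎

### D. Behaviour Under the Post-Change Distribution

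Windows that start after the change do not depend on earlier samples. Hence $\bar{\mathbb E}_1(M_q)=\mathbb E_1M_q$, where under $\mathbb E_1$ all the $Y_i$ have law $\mu_1$.

**Lemma III.7.**

(a) *For fixed $\delta>0$, $\mathbb E_1M_q\le(1+o(1))b/\delta$ uniformly over $q$ with $D(\mu_1\|q)\ge\delta$.*

(b) *If $q\to p$, then $\mathbb E_1M_q\sim b/D$. Consequently $\bar{\mathbb E}_1(M\mid X_1^n)\sim b/D$ almost surely.*

*Proof.* Take $k=\lceil(1+\epsilon)b/\delta\rceil$ and a small $\epsilon'>0$. With probability tending to one, $L(Y_1^k)\le k(H(\mu_1)+\epsilon')$ and every letter $a$ occurs at least $(1-\epsilon')k\mu_1(a)$ times. The statistic of $Y_1^k$ is then at least

$$k\big[(1-\epsilon')(H(\mu_1)+\delta)-H(\mu_1)-\epsilon'\big]\ge b.$$

Lemma III.1(b) proves (a), and hence the upper bound in (b).

For the lower bound, consider the $O(b^2)$ windows ending by time $(1-\epsilon)b/D$. Write the statistic of each as $(-L-\ln\mu_1)+\ln(\mu_1/q)$. By Kraft's inequality, the first term reaches $\epsilon b/4$ with probability at most $e^{-\epsilon b/4}$. By Hoeffding's inequality, the second reaches $(1-\epsilon/4)b$ with probability $e^{-\Omega(b)}$. So with probability tending to one, none of these windows triggers. ∎

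## IV. Performance Bounds

### A. Codes of Small Redundancy

Call a sequence of training lengths *non-integral* if, for some letter $a$, the numbers $np(a)$ stay bounded away from the integers. Along such a sequence every type $q$ satisfies $\|q-p\|_1=\Omega(1/n)$.

**Theorem IV.1.** *Run Test 4 with an arbitrary code, and suppose there is no change.*

(a) *If $R(k)=o(k/\ln k)$ and $n=O(b)$, then $\ln M/b\to0$ in probability.*

(b) *If $R(k)=O(\ln k)$ and $n\le\gamma$, then $M=O_{\mathbb P}(nb)$. Along non-integral sequences, also $\mathbb E_0M=O(n^2b)$.*

*Proof.* We first show that

$$k\|p-q\|_1^2\ge4b+16R(k)+28\quad\Longrightarrow\quad\mathbb E_0M_q\le2k.\tag{7}$$

Let $U=L(Y_1^k)+\ln p(Y_1^k)$. Kraft's inequality gives $\mathbb P_0(U\le-z)\le e^{-z}$, so $\mathbb E_0U^+\le R(k)+1$. Thus $U\le4R(k)+4$ with probability at least $3/4$.

Put $z=b+4R(k)+4$. Since $\sum_a\sqrt{p(a)q(a)}\le1-\|p-q\|_1^2/8$, Markov's inequality gives

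$$\mathbb P_0\Big(\ln\frac{p(Y_1^k)}{q(Y_1^k)}\le z\Big)\le e^{z/2-k\|p-q\|_1^2/8}\le e^{-3/2}<\frac14.$$

So $Y_1^k$ triggers with probability at least $1/2$, and (7) follows from Lemma III.1(b).

By the central limit theorem, $\|p-\hat\mu_0\|_1^2\ge\epsilon/n$ with limiting probability arbitrarily close to one when $\epsilon$ is small. For (a), apply (7) with $k=\lceil\gamma^\delta\rceil$ and arbitrary $\delta>0$. For (b), apply it with $k=\lceil Cnb\rceil$ and $k=\lceil Cn^2b\rceil$ respectively, where $C$ is large. ∎

Part (b) covers the Krichevsky–Trofimov code [20]. Such a code needs $n=\Omega(\gamma/\ln\gamma)$ to survive until time $\gamma$ with non-vanishing probability.

### B. Training Length for LZ78

Let $d_n$ be the minimum of $D(p\|q)$ over types $q$ with denominator $n$. Rounding and (4) give $d_n=O(n^{-2})$. Along non-integral sequences, $d_n=\Theta(n^{-2})$.

**Theorem IV.2.** *Run Test 4 with LZ78, and suppose there is no change.*

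(a) *If $\limsup bd_n<A$, then $\mathbb E_0M\ge\gamma$ for large $\gamma$. If $\liminf bd_n>A$, then $\mathbb E_0M\le\gamma^{1-\Omega(1)}$. Thus $n\ge C\sqrt b$ suffices for some constant $C$, and this order is necessary along non-integral sequences.*

(b) *If $n/b\to c\in[0,\infty]$, then*

$$\frac{\ln M}{\ln\gamma}\ \xrightarrow{\ d\ }\ \min\Big\{1,\frac{2cA}{\chi^2_{K-1}}\Big\},\qquad\mathbb P_0(M>\gamma)\to\mathbb P\big(\chi^2_{K-1}<2cA\big).$$

*If $c=\infty$, then $\ln M=b+(\kappa+o_{\mathbb P}(1))g$.*

(c) *If $\liminf n/b^2>1/(4A)$, then for large $\gamma$ we have $\mathbb P_0(M\le t)\le t/\gamma$ for all $t\ge1$. If $\limsup n/b^2<1/(4A)$, then $\sup_{t\ge1}\gamma\,\mathbb P_0(M\le t)/t\to\infty$.*

*Proof.* Write $\hat\Delta=D(p\|\hat\mu_0)$.

(a) Suppose $bd_n\le A-2\epsilon$ with $\epsilon$ small, and let $E=\{b\hat\Delta\le A-2\epsilon\}$. For $n>b^2$ the probability of $E$ tends to one. For $n\le b^2$, applying (3) and (4) to the minimizing type gives $\mathbb P_0(E)\ge b^{-3K}$.

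On $E$, Theorem III.6(i) shows that $M>\gamma e^{\kappa g/2}$ with conditional probability at least $1/2$. Hence $\mathbb E_0M\ge\frac12b^{-3K}e^{\kappa g/2}\gamma\ge\gamma$. If instead $bd_n\ge A+2\epsilon$, Theorem III.6(iii) applies to every type with $x=(A+2\epsilon)/b$.

(b) Suppose first that $q$ is deterministic and $b\Delta\to\xi\in[0,\infty]$. Theorem III.6 and Markov's inequality give $\ln M_q/b\to\min\{1,A/\xi\}$ in probability. They also give $\mathbb P_0(M_q>\gamma)\to\mathbf 1\{\xi<A\}$ when $\xi\ne A$, and $\ln M_q=b+(\kappa+o_{\mathbb P}(1))g$ when $\xi<A$.

Now $b\hat\Delta$ converges in law in $[0,\infty]$ to $\chi^2_{K-1}/(2c)$, which has no atom at $A$. Condition on $\hat\mu_0$, and use Skorokhod's representation and bounded convergence.

(c) For the first assertion it suffices to consider $t\le\gamma$. Fix a small $\epsilon$ and put

$$x=\min\Big\{\frac{16A}b,\ \frac{A-\epsilon}{\ln t}\Big\}.$$

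Then $x=\Theta(1/b)$ and $\ln n=o(nx)$. By (4), and because $D(q\|p)$ is bounded below outside any neighbourhood of $p$, every $q$ with $\Delta>x$ has $D(q\|p)\ge(1-o(1))x$. Theorem III.6(i) and (3) therefore give

$$\mathbb P_0(M\le t)\le\frac t{2\gamma}+e^{-(1-\epsilon)nx}.$$

If $x=16A/b$, the last term is at most $\gamma^{-2}$. Otherwise

$$(1-\epsilon)nx+\ln t\ge2\sqrt{(1-\epsilon)(A-\epsilon)n}\ge b+1,$$

so the last term is at most $t/(e\gamma)$. This proves the first assertion.

For the second, suppose $n\le(1-\delta)b^2/(4A)$, and put $x=2A/b$. By rounding a point on a fixed ray from $p$, we find a type $q$ with

$$(1+\epsilon)\sqrt x\le\|q-p\|_*\le(1+\epsilon)\sqrt x+O(1/n).$$

Then $\Delta\ge x$ by (4). Since $nx\le(1-\delta)b/2$, (3) and (4) give $\mathbb P_0(\hat\mu_0=q)\ge\gamma^{-1/2+\delta/4}$ when $\epsilon$ is small.

By Theorem III.6(iii), $\mathbb P_0(M_q\le t)\ge1/2$ for $t=2\gamma^{1/2+\epsilon/(2A)}$. Hence

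$$\gamma\,\mathbb P_0(M\le t)/t\ge\tfrac14\gamma^{\delta/4-\epsilon/(2A)},$$

which tends to infinity when $\epsilon$ is small. ∎

Together with Lemma III.7, this shows that Test 4 attains Lorden's bound when $n/b\to\infty$, with no parameter other than $\gamma$. Under the criteria of [4], which average the run length over training but condition the delay on it, $n\ge C\sqrt{\ln\gamma}$ already gives run length at least $\gamma$ and delay asymptotic to $b/D$.

### C. Delay Averaged over the Training Sample

Conditioning hides the rare training samples that resemble $\mu_1$. To account for them, let $W(T)=\mathbb E\big[\bar{\mathbb E}_1(T\mid X_1^n)\big]$, with $X_1^n$ drawn from $\mu_0$.

**Theorem IV.3.** *Let $\mu_1$ give positive probability to every letter, and let $n/b\to c\in(0,\infty]$.*

(a) *If $cD>1$, then $W(M)\sim b/D$.*

(b) *If $cD<1$, then $W(M)=\gamma^{1-cD+o(1)}$. Moreover, $W(T)\ge\gamma^{1-cD-o(1)}$ for every family of tests $T$ with $\liminf\mathbb P_{11}(T>\gamma)>0$. Here $\mathbb P_{11}$ is the no-change law in which all samples, including the training samples, come from $\mu_1$.*

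*Proof.* Fix $\epsilon>0$. Choose $\delta>0$ so small that $D(\mu_1\|q)<\delta$ implies $D(q\|\mu_0)\ge D-\epsilon$. We split according to the value of $D(\mu_1\|\hat\mu_0)$.

- If it is at least $D-\epsilon$, Lemma III.7(a) bounds the delay by $(1+o(1))b/(D-\epsilon)$.
- It lies in $[\delta,D-\epsilon)$ with probability $o(1)$, and the delay is then $O(b)$.
- It is below $\delta$ with probability at most $e^{-n(D-2\epsilon)}$, by (3). Parts (ii) and (iii) of Theorem III.6, applied to the source $\mu_1$, bound the delay by $\gamma^{1+o(1)}$ uniformly in $q$.

Thus

$$W(M)\le(1+o(1))\frac b{D-\epsilon}+\gamma^{1+o(1)}e^{-n(D-2\epsilon)},$$

which gives both upper bounds. The lower bound in (a) follows from Lemma III.7(b) and Fatou's lemma.

For the lower bound in (b), we use the change of measure from Stein's lemma. Let $\mathbb P_{01}$ be the law with training from $\mu_0$ and an immediate change. Its density with respect to $\mathbb P_{11}$ is $\mu_0(X_1^n)/\mu_1(X_1^n)$, which exceeds $e^{-n(D+\epsilon)}$ with $\mathbb P_{11}$-probability tending to one. Hence

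$$W(T)\ge\gamma\,\mathbb P_{01}(T>\gamma)\ge\gamma e^{-n(D+\epsilon)}\big(\mathbb P_{11}(T>\gamma)-o(1)\big).$$

Test 4 satisfies the hypothesis on $T$ by Theorem IV.2(b), applied to $\mu_1$. ∎

The training sample must therefore be as long as the optimal delay itself. Below that length, Test 4 has the best delay exponent possible.

### D. Markov Sources

The penalty can also be removed for Markov sources. Let $p$ be a transition matrix with positive entries, and let $\hat\mu_0$ be the empirical transition matrix. Read $q(Y_s^t)$ as $\prod_{i=s}^tq(Y_i\mid Y_{i-1})$ with $Y_0=X_n$, and let $\Delta$ and $D$ denote divergence rates.

We use Hoeffding's inequality for such chains [21]. From any initial state, a sum of $k$ values of a bounded function of consecutive pairs differs from its stationary mean by at least $z$ with probability at most $C'e^{-c'z^2/k}$. The constants depend only on $p$ and the bound.

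**Theorem IV.4.** *If $n/b\to\infty$, then $\mathbb P_0(M>\gamma)\to1$. There is a constant $C$ such that, for large $\gamma$, $n\ge Cb^2$ implies $\mathbb P_0(M\le t)\le t/\gamma$ for all $t\ge1$. If $\mu_1$ is an irreducible Markov chain with $D>0$, then $\bar{\mathbb E}_1(M\mid X_1^n)\le(1+o(1))b/D$ almost surely.*

*Proof.* Choose $C_1$ so that $-\ln p(v)\le\Lambda(m)$ implies $|v|\le C_1m\ln m$ for $m\ge2$. Put $A'=\sigma/(4C_1)$ and suppose $\Delta\le A'/b$.

Condition on the letter preceding a window. The proofs of Lemmas III.1(a) and III.3 use only counting and (5). They remain valid with $\ell=\max_{a,a'}\ln(1/p(a'\mid a))$.

Now let $b^6<m\le\gamma$. By (1), the event $-\ln p(V_m)\ge\Lambda(m)-\sigma m/2$ has probability at most $e^{-\sigma m/3}$. Outside it, $|V_m|\le C_1m\ln m$, and $F_m$ forces

$$\ln\frac{p(V_m)}{q(V_m)}\ge\frac{\sigma m}2\ge|V_m|\Delta+\frac{\sigma m}4.$$

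Hoeffding's inequality and a union bound over $|V_m|$ bound the probability of this by $e^{-\Omega(m/\ln m)}$. Therefore $\mathbb P_0(M_q\le t)\le te^{-b-\kappa g/2}$ for $t\le\gamma$.

Applied to the pair frequencies of the training sample, the same inequality gives $\mathbb P_0(\hat\Delta>A'/b)=O(e^{-c''n/b})$ for some $c''>0$. Both false alarm claims follow.

Finally, $\hat\mu_0\to p$ almost surely. Consider a post-change block of length $k=\lceil(1+\epsilon)b/D\rceil$. From any initial state, its statistic divided by $k$ tends to $D$ in probability, by universality and the ergodic theorem. Each successive block therefore triggers with conditional probability $1-o(1)$, which gives the delay bound. ∎

## V. Conclusion and Future Work

We have shown that the drift penalty in the empirical CUSUM test can be dropped if the code is LZ78, while codes of minimax redundancy then need a nearly linear training sample. The LZ78 test has two kinds of false alarm. Short windows with unusually tall dictionaries determine the constant $\kappa$. Long windows, on which the estimation error overtakes the redundancy, determine the constant $A$ and the training thresholds.

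The results are asymptotic for a fixed pre-change source, and the error terms decay slowly, so they do not calibrate the test at moderate $\gamma$. It remains to find the sharp constants for Markov sources and to carry out the same analysis for LZ77.

## References

[1] E. S. Page, "Continuous inspection schemes," *Biometrika*, 41, 1954.

[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, 42, 1971.

[3] T. Jacob and R. K. Bansal, "Sequential change detection based on universal compression algorithms," *Proc. IEEE ISIT*, 2008.

[4] V. Malik and R. K. Bansal, "Sequential change detection through empirical distribution and universal codes," arXiv:2112.07549.

[5] A. B. Gulaguli, S. Singh and R. K. Bansal, "Sequential change detection under Markov setup with unknown pre-change and post-change distributions," arXiv:2510.26204.

[6] J. Ziv and A. Lempel, "Compression of individual sequences via variable-rate coding," *IEEE Trans. Inf. Theory*, 24, 1978.

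[7] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[8] W. Szpankowski, "A characterization of digital search trees from the successful search viewpoint," *Theoret. Comput. Sci.*, 85, 1991.

[9] P. Jacquet and W. Szpankowski, "On the limiting distribution of Lempel-Ziv'78 redundancy for memoryless sources," *IEEE Trans. Inf. Theory*, 60, 2014.

[10] J. Ziv, "On classification with empirically observed statistics and universal data compression," *IEEE Trans. Inf. Theory*, 34, 1988.

[11] G. Louchard and W. Szpankowski, "On the average redundancy rate of the Lempel-Ziv code," *IEEE Trans. Inf. Theory*, 43, 1997.

[12] J. K. Sreedharan and V. Sharma, "Nonparametric decentralized sequential detection via universal source coding," arXiv:1308.6481.

[13] A. Saha and A. Ramdas, "Non-partitioned e-detectors for nonparametric sequential change detection," arXiv:2607.28322.

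[14] S. Bhattacharyya and A. Ramdas, "Optimal distribution-free sequential change detection with conformal martingales," arXiv:2609.27179.

[15] A. Gandy and J. T. Kvaløy, "Guaranteed conditional performance of control charts via bootstrap methods," *Scand. J. Statist.*, 40, 2013.

[16] A. Ramdas, "Why ARL control (alone) can be meaningless in sequential change detection, and a fix," arXiv:2612.19498.

[17] N. Sagan and T. Weissman, "A family of LZ78-based universal sequential probability assignments," arXiv:2410.06589.

[18] C. McDiarmid and R. Hayward, "Large deviations for Quicksort," *J. Algorithms*, 21, 1996.

[19] P. Diaconis and W. Fulton, "A growth model, a game, an algebra, Lagrange inversion, and characteristic classes," *Rend. Sem. Mat. Univ. Politec. Torino*, 49, 1991.

[20] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inf. Theory*, 27, 1981.

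[21] P. W. Glynn and D. Ormoneit, "Hoeffding's inequality for uniformly ergodic Markov chains," *Statist. Probab. Lett.*, 56, 2002.
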